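# Sharp Transferability Bounds for Downsampled Sparse Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph convolutional network (GCN) meant for a sparse graph with $N$ nodes is often trained on a sample of $n$ nodes. Shu, Sheng, Ji, Feng and Hu bounded the resulting transfer error in a sparse random graph model. At fixed average degree, their bound has order $N^{5/4}n^{-1/2}$. We show that, for the same error and under the same assumptions, the exact worst-case order is $N^{1/8}+N^{1/4}n^{-1/2}$. For a fixed kernel, the error vanishes along all sequences $n\gg\sqrt N$ if and only if the degree function is square integrable. For kernels controlled by an integrable envelope, we determine the exact worst-case rate as a function of the envelope. The upper bounds are uniform over the network weights, and they apply even when the average degree of the sample tends to zero.

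## I. Introduction

The cost of training a GCN grows with the graph. A common remedy is to train on a small random sample and reuse the weights on the full graph. On a sparse graph this is delicate, because most sampled nodes lose all their neighbors. How small can the sample be before transfer fails?

Shu et al. [1] studied this question for graphs generated by an integrable kernel on $\mathbb R_+^2$. Their main theorem bounds the expected transfer error of a fixed network by

$$
C_h\Big\{1+C_{\mathbb R_+}\sqrt{\tfrac Nd}\Big(1+\sqrt{\tfrac Nn}\Big)\Big\}+C_m+C_s\Big(\frac Nd\Big)^{1/4}\Big(\frac1{\sqrt N}+\frac1{\sqrt n}\Big), \tag{1}
$$

where $d$ is the expected average degree. The factor $C_h$ contains the stretched norm of the input, which has order $(N/d)^{1/4}$. At fixed $d$, the bound therefore diverges for every choice of $n$, even after division by that norm.

Most related work concerns other graph models. Dense graphons are treated in [2], [3]. Keriven et al. [4] obtain an error of order $d^{-1/2}$ for uniformly sparsified graphons with $d\gtrsim\log N$, and [5] extends their approach to continuous depth. Operator limits [6] and local limits [7] provide different descriptions of sparse graphs. For the present model, Ji, Jian and Tay [8] prove convergence of filters in an iterated limit, without a rate. The abstract of [9] announces an upper bound for stretched graphon networks in terms of size and edge density. We do not compare with that bound term by term, since our lower bounds apply to any estimate in the setting of [1].

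**Contributions:**

- Under the assumptions of [1], we replace (1) by a bound of optimal order.
- We characterize the kernels for which the error vanishes whenever $n\gg\sqrt{N/d}$, and we show that this sample size is necessary.
- We find the optimal rate for every decay envelope of the kernel. For such kernels, and filters that are smooth at frequency zero, only a term of the order of the last term of (1) remains.

## II. Preliminaries

In this section we fix the network architecture. A filter is a function $h:\mathbb R\to\mathbb R$, applied to a symmetric matrix $\mathbf S$ through its eigenvalues. An $L$-layer GCN $\Phi(\mathbf S,\boldsymbol x,\mathcal H)$ computes

$$
\boldsymbol x^{l}_{f}=\sigma\Big(\sum_{g=1}^{F_{l-1}}h^{l}_{fg}(\mathbf S)\,\boldsymbol x^{l-1}_{g}\Big),\qquad \boldsymbol x^0_1=\boldsymbol x,
$$

and returns $\boldsymbol x^L_1$. Here $\mathcal H=\{h^l_{fg}\}$, $F_0=F_L=1$, and $F_l=F$ otherwise. The same formula defines $\Phi$ for a self-adjoint operator on an $L^2$ space.

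## III. The Sparse Graph Model and Downsampling

We recall the model of [1], which builds on [8], [10], and then state the assumptions.

### A. The Random Graph Model

Let $W:\mathbb R_+^2\to[0,1]$ be symmetric and integrable, let $t=t_N\ge2$ be a scale, and let $X:[0,1]\to\mathbb R$ be a signal. To generate a graph with $m$ nodes, draw $m$ independent uniform points of $[0,t]$ and sort them as $z_1\le\dots\le z_m$. Join each pair $i<j$ independently with probability $p_{ij}=W(z_i,z_j)$. Let $\mathbf S_m$ be the adjacency matrix and let $\boldsymbol x_m(i)=X(z_i/t)$. Put

$$
\Lambda=\iint_{[0,t]^2}W>0,\qquad \epsilon=\frac{\Lambda}{t^2},\qquad d=N\epsilon,\qquad \rho_m=\frac mt .
$$

Thus $\epsilon$ is the expected edge density. The main theorem of [1] concerns $t=\sqrt N$, where $d=\Lambda$. The intensity $\rho_m$ plays the role of the size parameter of a sparse exchangeable graph [10], [11]. The *degree function* is $D(x)=\int_0^\infty W(x,y)\,dy$.

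### B. Downsampling and the Transfer Error

The large graph has $m=N$ and the downsampled graph has $m=n\le N$, with the same $W$, $t$ and $X$. We allow **any joint law** of the two graphs. For example, they may be independent, or the small one may be a uniformly chosen induced subgraph of the large one.

As in [1], let $\widetilde{\mathbf S}_m=\mathbf S_m/(m\sqrt{2\epsilon})$. Let $\xi^{\mathfrak s}$ send a vector to the corresponding step function with equal steps on $[0,(2\epsilon)^{-1/2}]$. The transfer error is

$$
\mathcal E(\mathcal H)=\big\|\xi^{\mathfrak s}\Phi(\widetilde{\mathbf S}_N,\boldsymbol x_N,\mathcal H)-\xi^{\mathfrak s}\Phi(\widetilde{\mathbf S}_n,\boldsymbol x_n,\mathcal H)\big\|_2 .
$$

The assumptions of [1] are the following.

- **AS1.** $W$ is $A_W$-Lipschitz in each variable.
- **AS2.** $X$ is $A_s$-Lipschitz. We write $M=\|X\|_\infty$.
- **AS3.** Every filter is $A_h$-Lipschitz and satisfies $|h|\le1$.
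- **AS4.** $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.

Only the values $h(\lambda)$ with $|\lambda|\le(2\epsilon)^{-1/2}$ matter, so polynomials satisfying AS3 on that interval are covered. Conversely, Bernstein approximation on that interval preserves AS3, so our lower bounds also hold for polynomial filters of unrestricted degree.

While (1) bounds $\mathbb E\,\mathcal E(\mathcal H)$, we bound the larger quantity

$$
\mathcal E^*=\mathbb E\sup_{\mathcal H}\mathcal E(\mathcal H),
$$

where the supremum is over all filters satisfying AS3. This covers weights learned from the downsampled graph itself.

## IV. Transferability of Graph Convolutional Networks

The first two theorems use only AS1–AS4. All proofs are in the appendices.

**Theorem 1** (Worst-Case Transferability). *Under AS1–AS4, for all $t\ge 2$ and $n\le N$,*

$$
\mathcal E^*\le 2LF^{L-1}A_hM\max\{1,(A_Wt)^{1/4}\}+F^{L-1}(A_s+LA_hM)\Big(\frac Nd\Big)^{1/4}\Big(\frac1{\sqrt N}+\frac1{\sqrt n}\Big).
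$$

*For $t=\sqrt N$ and $d$ bounded below, this is $O(N^{1/8}+N^{1/4}n^{-1/2})$.*

**Theorem 2** (Criterion for Vanishing Error). *Fix $W\neq0$ and $X$, and assume AS1–AS4. Let $t_N\to\infty$ and $N/t_N\to\infty$.*

*(i) If $D\in L^2(\mathbb R_+)$, then $\mathcal E^*\to0$ along every sequence $n\le N$ with $n/t_N\to\infty$.*

*(ii) If $D\notin L^2(\mathbb R_+)$, then along some such sequence $\mathbb E\,\mathcal E(\mathcal H)\to\infty$ for the signal $X\equiv1$ and a fixed one-layer network.*

To state rates, call a nonincreasing integrable function $w:\mathbb R_+\to[0,1]$ with $w(2)>0$ an *envelope*. We use two further assumptions.

- **AS5.** For an envelope $w$ and a constant $K$, we have $\Lambda\ge1/K$ and

$$
W(x,y)\le Kw(x)w(y),\qquad |W(x,y)-W(x',y)|\le Kw(y)\int_x^{x'}w\quad(x\le x'). \tag{2}
$$

- **AS6.** Every filter has the form $h(\lambda)=h(0)+\lambda\psi(\lambda)$ with $\psi$ being $A_\psi$-Lipschitz.

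Given AS3, a filter satisfies AS6 for some $A_\psi$ as soon as $h'$ is Lipschitz near $0$. Define

$$
R_w=\inf_{1\le\ell\le t}\Big\{\sqrt{\frac{\ell}{\rho_n}}+\int_\ell^tw(x)\,dx\Big\}.
$$

**Theorem 3** (Transfer Rates). *Assume AS1–AS5, $t\ge2$ and $n\le N$.*

*(i) $\mathcal E^*\le CR_w$.*

*(ii) If the supremum is restricted to filters satisfying AS6, then $\mathcal E^*\le C(N/d)^{1/4}n^{-1/2}$.*

*The constant $C$ depends only on $w,K,L,F,A_h,A_s,M$ and, in (ii), on $A_\psi$.*

**Theorem 4** (Optimality). *Let $L=1$, $\sigma(x)=x$ and $A_h=A_s=M=1$. The following hold for every joint law of the two graphs.*

*(i) If $n\le N/12$, then for every kernel the choice $X(u)=u$, $h\equiv1$ gives*
$$\mathbb E\,\mathcal E\ge\tfrac1{12}\big(\tfrac{N}{2d}\big)^{1/4}n^{-1/2}.$$

*(ii) There is an absolute constant $c>0$ with the following property. If $t=\sqrt N$ and $n\le cN$, there is a kernel with $A_W=d=1$ for which some signal and filter give $\mathbb E\,\mathcal E\ge c(N^{1/8}+N^{1/4}n^{-1/2})$.*

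*(iii) For every envelope $w$ there are $K,c>0$ with the following property. If $t\ge2$ and $n\le cN$, there is a kernel satisfying AS5, and AS1 with $A_W=K$, for which some signal and filter give $\mathbb E\,\mathcal E\ge cR_w$.*

**Discussion.** Take $t=\sqrt N$ and fixed $d$. Relative to the input norm, (1) has order $N/\sqrt n$, whereas Theorem 1 gives $N^{-1/8}+n^{-1/2}$. By Theorem 4(ii), this order cannot be improved under AS1–AS4.

A small relative error is a weak guarantee in this model, because the edges affect only a small part of the output. When $D\in L^2$, that part has bounded norm. Theorems 2 and 3 make the *absolute* error vanish, so they show that the contribution of the edges transfers as well. The relevant parameter is $\rho_n\asymp n\sqrt{d/N}$, which can be large while the average degree $dn/N$ of the sample is small.

Parts (ii) and (iii) of Theorem 4 are worst-case statements, and their examples depend on the graph sizes. Some restriction such as $n\le cN$ is needed, since an induced subgraph with $n=N$ has zero error. We do not claim optimal dependence on $L$ or $F$.

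## V. Examples

Let $t=\sqrt N$ and $\rho=n/\sqrt N\ge2$. Balancing the two terms of $R_w$ gives the following exact worst-case orders.

| Envelope $w(x)$ | Order of the best $\ell$ | Filters under AS3 | Filters under AS3 and AS6 |
|---|---|---|---|
| compact support | $1$ | $\rho^{-1/2}$ | $\rho^{-1/2}$ |
| $e^{-x}$ | $\log\rho$ | $\sqrt{(\log\rho)/\rho}$ | $\rho^{-1/2}$ |
| $(1+x)^{-\alpha}$, $\alpha>1$ | $\rho^{1/(2\alpha-1)}$ | $\rho^{-(\alpha-1)/(2\alpha-1)}$ | $\rho^{-1/2}$ |

Heavy tails therefore slow down transfer, and smoothness of the filters at zero removes this loss.

The experiments of [1] sample from the kernel $\min\{1,c_de^{-x-y}\}$, which belongs to the second row. For $n=N^{3/4}$ and filters satisfying AS6, our bound is $O(N^{-1/8})$, while (1) has order $N^{7/8}$.

The second case of Theorem 2 does occur. An example is given at the end of Appendix D-B.

## Appendix A. Preliminaries

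### A. Continuous Forms

We work in $L^2[0,t]$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a function or the operator norm of an operator, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We identify kernels with their integral operators. We write $\mathbf 1$ for the constant function and $\mathbf 1_{>s}$ for the indicator of $(s,t]$.

Let $T$ have kernel $W$ on $[0,t]^2$, and put $X_t(x)=X(x/t)$. Divide $[0,t]$ into consecutive cells $I_1,\dots,I_m$ of length $1/\rho_m$. Set $\theta_m=z_i$ on $I_i$ and $B_m=\mathbf S_m(i,j)$ on $I_i\times I_j$. Finally, put

$$\gamma=\sqrt{2\Lambda},\qquad a=A_h/\gamma .$$

On step functions, $B_m/\gamma$ acts as $\widetilde{\mathbf S}_m$. The stretched interval has length $t/\gamma$. Hence, suppressing $\mathcal H$,

$$
\mathcal E=\gamma^{-1/2}\big\|\Phi(B_N/\gamma,X_t\circ\theta_N)-\Phi(B_n/\gamma,X_t\circ\theta_n)\big\|. \tag{3}
$$

We drop the index $m$ when only one graph is involved.

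### B. Perturbation of Filters

Define $\delta(B,T)=\sup\|h(B)-h(T)\|$, with the supremum over all $1$-Lipschitz $h$. This satisfies the triangle inequality and $\delta(B,T)\ge\|B-T\|$.

In general $\delta$ is not bounded by a multiple of $\|B-T\|$; see [13]. The next lemma provides a substitute. Its first bound is classical, as is the Schur multiplier method used for the second [12], [13]. Such perturbation theory was applied to GCNs in [3].

**Lemma 1.** *Let $B,T$ be self-adjoint Hilbert–Schmidt operators, let $E=B-T$, and let $\Pi$ be an orthogonal projection with $\Pi'=I-\Pi$. Then*

$$
\delta(B,T)\le\|E\|_{HS},\qquad \delta(B,T)\le\|\Pi E\Pi\|_{HS}+9\big(\|E\|+\|\Pi'T\|\big).
$$

*Proof.* Take orthonormal eigenbases $Be_i=\mu_ie_i$ and $Tf_j=\lambda_jf_j$. Let $q(\mu,\lambda)$ be the divided difference of $h$, with any value in $[-1,1]$ on the diagonal. Define $\mathcal M(V)$ by

$$\langle e_i,\mathcal M(V)f_j\rangle=q(\mu_i,\lambda_j)\langle e_i,Vf_j\rangle .$$

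Then $h(B)-h(T)=\mathcal M(E)$. Since $|q|\le1$, we have $\|\mathcal M(V)\|\le\|V\|_{HS}$, which proves the first bound.

For the second, we may assume $E\ne0$ and rescale so that $\|E\|+\|\Pi'T\|=1$. Replace $h$ by $\frac12\int_{-1}^1h(\cdot+s)\,ds$. This changes $h(B)-h(T)$ by at most $1$ in norm, and makes $h'$ a $1$-Lipschitz function. Now

$$q(\mu,\lambda)=\int_0^1h'(s\mu+(1-s)\lambda)\,ds$$

is $\frac12$-Lipschitz in each variable.

Let $\omega(\mu)=\sqrt{1+\mu^2}$ and $p_\lambda=q(\cdot,\lambda)/\omega$. Then $|p_\lambda|,|p_\lambda'|\le1/\omega$, and integration by parts gives

$$
\frac{q(\mu,\lambda)}{\omega(\mu)}=\int_{\mathbb R}\alpha_\mu(s)\beta_\lambda(s)\,ds,\qquad \alpha_\mu(s)=e^{\mu-s}1_{s>\mu},\quad\beta_\lambda=p_\lambda-p'_\lambda .
$$

Here $\|\alpha_\mu\|_2^2=1/2$ and $\|\beta_\lambda\|_2^2\le4\pi$. For finitely supported unit vectors $(x_i)$ and $(y_j)$, Cauchy–Schwarz in $s$ gives

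$$
\Big|\int\sum_{i,j}x_i\alpha_{\mu_i}(s)\,y_j\beta_{\lambda_j}(s)\,\langle e_i,\omega(B)Vf_j\rangle\,ds\Big|\le\sqrt{2\pi}\,\|\omega(B)V\| .
$$

So $\|\mathcal M(V)\|\le\sqrt{2\pi}\|\omega(B)V\|$, and symmetrically $\|\mathcal M(V)\|\le\sqrt{2\pi}\|V\omega(T)\|$.

Since $\|B\Pi'\|\le1$ and $\|\Pi'T\|\le1$, both $\|\omega(B)\Pi'\|$ and $\|\Pi'\omega(T)\|$ are at most $\sqrt2$. Apply the three bounds on $\mathcal M$ to the respective terms of

$$E=\Pi E\Pi+\Pi'E+\Pi E\Pi' .$$

This gives $\|\mathcal M(E)\|\le\|\Pi E\Pi\|_{HS}+4\sqrt\pi$, and $1+4\sqrt\pi<9$. ∎

We also use the following identity for $h(\lambda)=h(0)+\lambda\psi(\lambda)$:

$$
h(B)-h(T)=\psi(B)(B-T)+\big(\psi(B)-\psi(T)\big)T. \tag{4}
$$

### C. From Filters to Networks

The norm of $X_t$ grows like $\sqrt t$, so multiplying it by an operator bound is too costly. We refine the layerwise recursion of [1], [2] by separating the features of the edgeless network.

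Let $\mathcal Z$ be the set of $(A_s/t)$-Lipschitz functions on $[0,t]$ bounded by $M$. Let

$$\Theta=\sup_{h,\;Z\in\mathcal Z}\big\|\big(h(B/\gamma)-h(T/\gamma)\big)Z\big\|,$$

where $h$ ranges over the allowed filters. Write $\delta=\delta(B,T)$.

**Lemma 2.** *For every allowed network, every input $x$ and every $\ell\in[0,t]$,*

$$\|\Phi(B/\gamma,x)-\Phi(0,X_t)\|\le F^{L-1}\big(\|x-X_t\|+LaM\|B\mathbf 1\|\big), \tag{5}$$

$$\|\Phi(B/\gamma,x)-\Phi(T/\gamma,X_t)\|\le F^{L-1}\big(\|x-X_t\|+L^2a^2M\delta\|T\mathbf 1\|+L\Theta\big), \tag{6}$$

$$\Theta\le aM\big(\delta\sqrt\ell+\|B\mathbf 1_{>\ell}\|+\|T\mathbf 1_{>\ell}\|\big). \tag{7}$$

*Proof.* Normalize the features of layer $l$ by dividing them by $F_0\cdots F_{l-1}$. Compare $\Phi(B/\gamma,x)$ with $\Phi(T'/\gamma,X_t)$, where $T'\in\{0,T\}$. By AS3 and AS4, each layer increases the largest distance between normalized features by at most

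$$\max_{h,U}\big\|\big(h(B/\gamma)-h(T'/\gamma)\big)U\big\|, \tag{8}$$

where $U$ ranges over the normalized features of the second network in the preceding layer.

The spectral theorem and the nonnegativity of the kernel $B$ give

$$\big\|\big(h(B/\gamma)-h(0)\big)Z\big\|\le a\|BZ\|\le a\big\|B|Z|\big\|. \tag{9}$$

The same holds for $T$.

If $T'=0$, the network acts pointwise, so every $U$ lies in $\mathcal Z$. Then (8) is at most $aM\|B\mathbf 1\|$, which proves (5).

Apply this argument with $T$ in place of $B$, stopping at an intermediate layer. It shows that each normalized feature of $\Phi(T/\gamma,X_t)$ is $Z+Y$, with $Z\in\mathcal Z$ and $\|Y\|\le LaM\|T\mathbf 1\|$. For $T'=T$, the quantity (8) is therefore at most $\Theta+La^2M\delta\|T\mathbf 1\|$. This proves (6).

For (7), split $Z$ at $\ell$. The part on $[0,\ell]$ has norm at most $M\sqrt\ell$. To the other part, apply (9) for both $B$ and $T$. ∎

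## Appendix B. Proof of Sampling Lemmas

We use three published inequalities.

**(F1)** [14, Theorem 5.1]. Let a law on an interval have distribution function $\mathsf F$ and positive density $p$. Its expected squared quadratic Wasserstein distance to the empirical law of $m$ samples is at most $\frac2{m+1}\int\mathsf F(1-\mathsf F)/p$.

**(F2)** [15, Theorem 2]. A finite matrix $Y$ with independent centered entries satisfies, for an absolute constant $C$,
$$\mathbb E\|Y\|\le C\Big[\max_i\Big(\sum_j\mathbb EY_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EY_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EY_{ij}^4\Big)^{1/4}\Big].$$

**(F3)** [16, Theorem 3.17]. A convex $s$-Lipschitz function of independent $[0,1]$-valued variables has variance at most $s^2$.

Write $\mathbb E_z$ for expectation given the positions. Put $P=\mathbb E_zB$ and $\Xi=B-P$. Note that

$$\mathbb E\|B\|_{HS}^2=\mathbb E\iint B=\mathbb E\iint P\le\Lambda. \tag{10}$$

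For $f,g\in L^2$, let $f_i=\int_{I_i}f$ and $g_i=\int_{I_i}g$. Independence of the edges and the bound $f_i^2\le\rho^{-1}\int_{I_i}f^2$ give

$$
\mathbb E_z\|\Xi f\|^2=\frac1\rho\sum_{i\ne j}p_{ij}(1-p_{ij})f_j^2,\qquad
\mathbb E_z\langle f,\Xi g\rangle^2\le\frac2{\rho^2}\iint P(x,y)f(x)^2g(y)^2. \tag{11}
$$

**Lemma 3.** *For every nondecreasing Lipschitz $f$ and every measurable $\Omega\subset[0,t]$,*

$$\mathbb E\|f\circ\theta-f\|^2\le\frac2\rho\int_0^txf'(x)^2\,dx, \tag{12}$$

$$\mathbb E\int_{\theta^{-1}(\Omega)}(B\mathbf 1)^2\le\int_\Omega(T\mathbf 1)^2+\frac\Lambda\rho. \tag{13}$$

*In particular, $\mathbb E\|X_t\circ\theta-X_t\|\le A_s\rho^{-1/2}$.*

*Proof.* By adding a small multiple of $x$ and passing to the limit, we may assume that $f'$ is bounded away from zero. Apply (F1) to the law of $f(z)$, with $z$ uniform on $[0,t]$. The squared Wasserstein distance is $t^{-1}\|f\circ\theta-f\|^2$. The integral in (F1) equals $\int_0^t x(1-x/t)f'(x)^2\,dx$. This proves (12), and the choice $f(x)=x/t$ gives the last claim.

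On $I_i$, the function $B\mathbf 1$ equals $\deg(i)/\rho$. Before sorting, a node at position $x$ has degree $\mathrm{Bin}(m-1,T\mathbf 1(x)/t)$. Its second moment is at most $\rho^2(T\mathbf 1(x))^2+\rho\,T\mathbf 1(x)$. Summing over the nodes proves (13). ∎

**Lemma 4.** *Suppose that (2) holds and $\rho\ge1$, and let $\eta=\rho^{-1/2}$. There is $C=C(w,K)$ such that, for every $s\in[0,t]$,*

$$\mathbb E\|P-T\|_{HS}\le C\eta,\qquad\mathbb E\,\delta(B,T)\le C\eta,\qquad\mathbb E\|(B-T)\mathbf 1_{>s}\|\le C\eta .$$

*Proof.* By (2), $\Lambda\le C$. Sums over the independent positions give

$$\mathbb E\|w\circ\theta\|^2\le\|w\|_2^2,\qquad \mathbb E\|w\circ\theta\|_1^2\le\|w\|_1^2+\|w\|_2^2/\rho .$$

Let $\bar w(x)=\int_0^xw$ and $\zeta=\|\bar w\circ\theta-\bar w\|$. Since $xw(x)\le\bar w(x)$, inequality (12) gives $\mathbb E\zeta^2\le\|w\|_1^2\eta^2$.

*First bound.* Let $\widehat W(x,y)=W(\theta(x),\theta(y))$. Changing one variable at a time in (2) gives

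$$\|\widehat W-T\|_{HS}\le K\zeta\big(\|w\circ\theta\|+\|w\|_2\big).$$

By Cauchy–Schwarz, this has expectation at most $C\eta$. The kernel $\Delta=\widehat W-P$ is supported on the diagonal cells, and

$$\mathbb E\|\Delta\|_{HS}^2=\rho^{-1}\int_0^tW(x,x)^2\,dx\le C\eta^2 .$$

*Second bound.* Apply (F2), given the positions, to the upper triangle of $(\mathbf S(i,j)-p_{ij})$. The second and fourth moments of its entries are at most $p_{ij}$. Also $\sum_jp_{ij}\le K\rho\|w\circ\theta\|_1$ and $\sum_{i\ne j}p_{ij}=\rho^2\iint P$. Dividing by $\rho$ and averaging over the positions gives $\mathbb E\|\Xi\|\le C\eta$. Hence $\mathbb E\|B-T\|\le C\eta$.

Divide $[0,t]$ into equal intervals of length $b\in[\eta/2,\eta]$, and let $\Pi$ average over each interval. The Poincaré inequality on these intervals gives

$$\|\Pi'T\|\le\|\Pi'T\|_{HS}\le b\|\partial_xW\|_2\le C\eta .$$

Sum the second formula of (11) over all pairs of normalized indicators of these intervals. This gives

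$$\mathbb E\|\Pi\Xi\Pi\|_{HS}^2\le\frac{2\Lambda}{\rho^2b^2}\le C\eta^2 .$$

Since $\|\Pi(B-T)\Pi\|_{HS}\le\|\Pi\Xi\Pi\|_{HS}+\|P-T\|_{HS}$, Lemma 1 proves the second bound.

*Third bound.* By (11), $\mathbb E\|\Xi\mathbf 1_{>s}\|^2\le\Lambda\eta^2$. Also $\|\Delta\mathbf 1_{>s}\|\le\|\Delta\mathbf 1\|=\eta\|\Delta\|_{HS}$. It remains to treat $\widehat W-T$.

Let $s'=\#\{i:z_i\le s\}/\rho$, so that $\mathbb E(s'-s)^2\le s\eta^2$. Then $(\widehat W-T)\mathbf 1_{>s}=r_1+r_2+r_3$, where

$$
\begin{aligned}
r_1(x)&=\int_s^t\big[W(\theta(x),\theta(y))-W(x,\theta(y))\big]\,dy,\\
r_2(x)&=\int_s^{s'}W(x,\theta(y))\,dy,\\
r_3(x)&=\frac1\rho\sum_{z_i>s}W(x,z_i)-\int_s^tW(x,y)\,dy .
\end{aligned}
$$

By (2), $\|r_1\|\le K\zeta\|w\circ\theta\|_1$. The term $r_3(x)$ is a centered sum of independent variables, so $\mathbb E\|r_3\|^2\le\Lambda\eta^2$.

If $s=0$, then $r_2=0$ almost surely. Otherwise, monotonicity gives $w(\theta(y))\le\|w\circ\theta\|/\sqrt y$, and hence

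$$\|r_2\|\le2K\|w\|_2\,\|w\circ\theta\|\,\frac{|s'-s|}{\sqrt s}.$$

By Cauchy–Schwarz, each $\mathbb E\|r_j\|$ is at most $C\eta$. ∎

## Appendix C. Proof of Theorems 1–3

The right sides in Lemma 2 do not depend on $\mathcal H$. We may therefore take the supremum over $\mathcal H$ before taking expectations.

*Proof of Theorem 1.* The function $T\mathbf 1$ is nonnegative and $A_Wt$-Lipschitz, with integral $\Lambda$. Let $H$ be its maximum. Averaging over an interval of length $s\le t$ containing a maximizer gives $H\le\Lambda/s+A_Wts/2$. Optimizing over $s$ yields

$$H\le\max\{\sqrt{2A_W\Lambda t},\,2\Lambda/t\}.$$

Since $\|T\mathbf 1\|^2\le\Lambda H$ and $\Lambda\le t^2$, we obtain

$$\gamma^{-3/2}\|T\mathbf 1\|\le\max\{(A_Wt)^{1/4},1\}.$$

In (3), compare each output with $\Phi(0,X_t)$. By (5) and Lemma 3, the graph with $m$ nodes contributes at most

$$\gamma^{-1/2}F^{L-1}\Big[A_s\rho_m^{-1/2}+\frac{LA_hM}{\gamma}\Big(\|T\mathbf 1\|+\sqrt{\Lambda/\rho_m}\Big)\Big].$$

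Now use $\sqrt\Lambda\le\gamma$ and $(\gamma\rho_m)^{-1/2}\le(N/d)^{1/4}m^{-1/2}$, and add the two contributions. ∎

The next proof and Appendix D use the cutoff $\chi_k(x)=\min\{1,(k+1-x)_+\}$ and the filter $h_0(\lambda)=\max\{-1,\min\{1,\lambda/10\}\}$. By (10) and Markov's inequality,

$$\mathbb P\big(h_0(B/\gamma)=B/(10\gamma)\big)\ge0.99. \tag{14}$$

*Proof of Theorem 2.* Here $\gamma\to\sqrt{2\|W\|_1}>0$. For $k\ge1$, let $W_k(x,y)=\chi_k(x)\chi_k(y)W(x,y)$, with operator $T^{(k)}$ and degree function $D_k$. Then $D_k\uparrow D$. Moreover, $W_k$ satisfies (2) with $w=1_{[0,k+1]}$ and $K=A_W+1$.

Keep each edge $ij$ independently with probability $\chi_k(z_i)\chi_k(z_j)$. The kept graph $B^{(k)}$ has the law generated by $W_k$. The remaining graph $B-B^{(k)}$ has the law generated by $W-W_k$.

(i) Let $m\in\{n,N\}$, so that $\rho\to\infty$. By Lemma 1,

$$\delta(B,T)\le\|B-B^{(k)}\|_{HS}+\delta(B^{(k)},T^{(k)})+\|T^{(k)}-T\|_{HS}.$$

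Lemma 4 and (10) give $\limsup\mathbb E\delta\le2\|W-W_k\|_1^{1/2}$ for every $k$. Thus $\mathbb E\delta\to0$.

Take $\ell=k+1$. Then $T^{(k)}\mathbf 1_{>\ell}=0$, so $\|T\mathbf 1_{>\ell}\|\le\|D-D_k\|_2$. Also

$$\|B\mathbf 1_{>\ell}\|\le\|(B^{(k)}-T^{(k)})\mathbf 1_{>\ell}\|+\|(B-B^{(k)})\mathbf 1\| .$$

Lemma 4 and (13) give $\limsup\mathbb E\|B\mathbf 1_{>\ell}\|\le\|D-D_k\|_2$.

Since $\|T\mathbf 1\|\le\|D\|_2$, equations (3), (6), (7) and Lemma 3 now give $\limsup\mathcal E^*\le C\|D-D_k\|_2$, with $C$ independent of $k$. This tends to zero as $k\to\infty$, by dominated convergence.

(ii) Use the filter $h_0$ and the identity activation. By Lemma 4, for every $k$,

$$\|B_N\mathbf 1\|\ge\|B_N^{(k)}\mathbf 1\|\to\|D_k\|_2\quad\text{in probability}.$$

Since $\|D_k\|_2\uparrow\infty$, (14) implies $y_N:=\mathbb E\|h_0(B_N/\gamma)\mathbf 1\|\to\infty$.

Choose $n=\min\{N,\lceil ty_N\rceil\}$, so that $\rho_n\to\infty$. The step function $B_n\mathbf 1$ satisfies $\|B_n\mathbf 1\|\le\sqrt{\rho_n}\|B_n\mathbf 1\|_1$. By (9) and (10),

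$$\mathbb E\|h_0(B_n/\gamma)\mathbf 1\|\le C\sqrt{y_N+1}.$$

Hence $\gamma^{1/2}\,\mathbb E\,\mathcal E\ge y_N-C\sqrt{y_N+1}\to\infty$. ∎

*Proof of Theorem 3.* By AS5, $\gamma\asymp1$, $\|T\mathbf 1\|\le C$, and $\rho_n^{-1/2}\asymp(N/d)^{1/4}n^{-1/2}$. If $\rho_n<1$, then (5) and Lemma 3 give $\mathcal E^*\le C\rho_n^{-1/2}$, which implies both claims.

Suppose $\rho_n\ge1$. In (3), compare each output with $\Phi(T/\gamma,X_t)$. By (6) and Lemmas 3 and 4,

$$\mathcal E^*\le C\big(\rho_n^{-1/2}+\mathbb E\Theta_n+\mathbb E\Theta_N\big).$$

(i) By (2), $\|T\mathbf 1_{>\ell}\|\le C\int_\ell^tw$. For $1\le\ell\le t$, inequality (7) and Lemma 4 give

$$\mathbb E\Theta_m\le C\Big(\sqrt{\ell/\rho_m}+\int_\ell^tw\Big).$$

Use $\rho_m\ge\rho_n$ and minimize over $\ell$.

(ii) We have $|\psi|\le A_h$. Applying (4) to $B/\gamma$ and $T/\gamma$ gives

$$\Theta\le a\sup_{Z\in\mathcal Z}\|(B-T)Z\|+A_\psi\gamma^{-2}M\delta\|T\mathbf 1\| .$$

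Every $Z\in\mathcal Z$ equals $Z(0)\mathbf 1+\int_0^tZ'(s)\mathbf 1_{>s}\,ds$. The supremum is therefore at most

$$M\|(B-T)\mathbf 1\|+\frac{A_s}t\int_0^t\|(B-T)\mathbf 1_{>s}\|\,ds .$$

Lemma 4 gives $\mathbb E\Theta_m\le C\rho_m^{-1/2}$. ∎

## Appendix D. Proof of Theorem 4

### A. Proof of Part (i)

Let $Y_m=m^{-1}\sum_iz_i/t-\frac12$. Then $\mathbb EY_m^2=1/(12m)$ and $\mathbb EY_m^4\le3(\mathbb EY_m^2)^2$. Hölder's inequality gives

$$\mathbb E|Y_n|\ge\frac{(\mathbb EY_n^2)^{3/2}}{(\mathbb EY_n^4)^{1/2}}\ge\frac1{6\sqrt n},\qquad \mathbb E|Y_N|\le\frac1{\sqrt{12N}}\le\frac1{12\sqrt n}.$$

By Cauchy–Schwarz, $\mathcal E\ge(2\epsilon)^{-1/4}|Y_n-Y_N|$, and the claim follows. ∎

### B. Proof of Part (ii)

We create a narrow group of high-degree nodes whose location differs in the two step functions. Let $b=t^{-1/2}$, $\beta(x)=(b-|x-t/2|)_+$, and

$$W^{[t]}(x,y)=\tfrac12\big(\beta(x)\chi_t(y)+\chi_t(x)\beta(y)\big).$$

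This kernel is $1$-Lipschitz in each variable, and $d=\Lambda=tb^2=1$.

Fix a large absolute constant $C_0$. By part (i), it suffices to prove $\mathbb E\,\mathcal E\gtrsim t^{1/4}$ when $C_0N^{1/4}\le n\le cN$. Taking $c$ small also makes $N$ large. We use $X\equiv1$ and the filter $h_0$.

Call node $i$ a *hub* if $|z_i-t/2|<b$. The cells of the hubs form an interval $H_m$ with expected length $2b$, so $\mathbb P(|H_m|>1)\le2b$. If $H_m$ is nonempty, its closure contains

$$s_m=\#\{i:z_i\le t/2\}/\rho_m .$$

Let $J=[t/2-10,\,t/2+10]$.

*The large graph.* The variable $s_N$ has mean $t/2$ and variance $1/4$. Thus $H_N\subset J$ with probability at least $0.99$.

The number of nodes within $b/2$ of $t/2$ is binomial with mean $\sqrt t$. Given the positions, each such node is joined to each other node with probability at least $b/4$. By Chernoff's inequality and a union bound, with probability tending to one there are at least $\sqrt t/2$ such nodes, each of degree at least $Nb/8$. Hence, with probability at least $0.9$,

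$$\|1_JB_N\mathbf 1\|^2\ge\frac{\sqrt t}2\cdot\frac1t\cdot\Big(\frac{Nb}{8t}\Big)^2=\frac{\sqrt t}{128}.$$

*The small graph.* Every atom of $\mathrm{Bin}(n,1/2)$ has mass at most $n^{-1/2}$. Therefore

$$\mathbb P(|s_n-t/2|\le11)\le22\sqrt{n/N}+n^{-1/2},$$

and $H_n\cap J=\emptyset$ with probability at least $0.95$.

We have $T\mathbf 1=1/(2t)$ wherever $\beta=0$. So (13) gives

$$\mathbb E\|1_{H_n^c}B_n\mathbf 1\|^2\le\frac1{4t}+\frac{\sqrt t}{C_0}.$$

By Markov's inequality, $\|1_JB_n\mathbf 1\|^2\le\sqrt t/512$ with probability at least $0.9$.

Under any joint law, these two events and the events (14) for both graphs hold together with probability at least $3/4$. On their intersection, (3) gives $\mathcal E\gtrsim t^{1/4}$. ∎

The degree function of $W^{[t]}$ is at least $t\beta/2$, so its squared norm is at least $\sqrt t/6$. Also $\|W^{[t]}\|_1\le2$. Therefore $\frac12\sum_{k\ge1}k^{-2}W^{[2^k]}$ is an integrable Lipschitz kernel with $D\notin L^2$.

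### C. Proof of Part (iii)

We attach a weakly connected periphery to a core. The periphery creates a frequency no larger than the edge noise of the small graph, and a filter that selects this frequency amplifies the noise.

Constants here depend only on $w$. Let $\eta=\rho_n^{-1/2}$ and fix a large $C_0\ge12$. Put

$$f(x)=\tfrac14\sin(\pi x)1_{[0,1]}(x),\qquad\phi(x)=f(x)\cos(\pi x).$$

Then $|\phi|\le f$ and $\int\phi=\langle f,\phi\rangle=0$.

If $R_w\le C_0\eta$, apply part (i) to the kernel $f\otimes f$. Assume from now on that $R_w>C_0\eta$. Since $R_w\le\eta+\|w\|_1$, taking $C_0$ large makes $\eta$ as small as needed.

*Step 1: the periphery.* Since $\eta<w(2)$, there is $\nu\in(0,\eta]$ such that $q=\min\{w,\nu\}1_{[0,t]}$ has $\|q\|=\eta$. Let $\ell=\sup\{x\le t:w(x)>\nu\}\ge2$. Then

$$\|q\|_1=\nu\ell+\int_\ell^tw,\qquad\eta^2\ell\le\nu\ell\|q\|_1\le\|q\|_1^2 .$$

Hence $R_w\le2\|q\|_1$.

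Set $g_0(x)=(1-\chi_1(x))\int_x^{x+1}q$. This function is supported in $[1,t]$, and satisfies $0\le g_0\le q$ and $|g_0'|\le2w$ almost everywhere. Its integral satisfies

$$\Gamma:=\int g_0\ge\|q\|_1-3\nu\ge R_w/4\ge3\eta .$$

*Step 2: the kernel.* Let $\kappa=\|g_0\|^2/\|f\|^2\le32\eta^2$. Define

$$u=f+g_0,\qquad g=g_0-\kappa f,\qquad W=u\otimes u+\phi\otimes g+g\otimes\phi .$$

The functions $u,\phi,g$ are mutually orthogonal. The kernel equals

- $f\otimes f-\kappa(\phi\otimes f+f\otimes\phi)$ on $[0,1]^2$;
- $(f+\phi)\otimes g_0$ on $[0,1]\times(1,\infty)$;
- $g_0\otimes g_0$ on $(1,\infty)^2$.

For small $\eta$, it follows that $\frac12f\otimes f\le W\le\frac12$. The functions $u,\phi,g$ and their derivatives are bounded in absolute value by $Cw$. So AS5 and AS1 hold with a constant $K=K(w)$.

*Step 3: the filters.* Take $X\equiv1$ and

$$\psi_1(\lambda)=\frac{\eta^2}{\lambda^2+\eta^2},\qquad\psi_2(\lambda)=\frac{\eta\lambda}{\lambda^2+\eta^2},\qquad h_j(\lambda)=\lambda\psi_j(\lambda).$$

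Each $h_j$ is $1$-Lipschitz and bounded by $\eta$. Each $\psi_j$ is $\eta^{-1}$-Lipschitz and bounded by $1$. Moreover, $\lambda h_1(\lambda)=\eta h_2(\lambda)$. Write

$$e_j^{m}=\|(h_j(B_m)-h_j(T))\mathbf 1\| .$$

For the large graph, split $\mathbf 1=1_{[0,1]}+\mathbf 1_{>1}$ and apply (4) to the second part. Since $T\mathbf 1_{>1}=\Gamma(u+\phi)$, Lemma 4 gives

$$\mathbb Ee_j^{N}\le C\rho_N^{-1/2}(1+\Gamma/\eta)\le C\sqrt{n/N}\,\Gamma. \tag{15}$$

Next, $T\mathbf 1=(\int u)u+(\int g)\phi$, $Tu=\|u\|^2u$, and $T^2\phi=\lambda_0^2\phi$, where $\lambda_0=\|\phi\|\|g\|\le\eta$. Since $\psi_1$ is even,

$$h_1(T)\mathbf 1=b\phi+r,\qquad b=\psi_1(\lambda_0)\int g\ge\frac\Gamma4,\qquad\|r\|\le C\eta^2. \tag{16}$$

Here $r=\psi_1(\|u\|^2)(\int u)u$, and we used $\int g=\Gamma-O(\eta^2)$.

*Step 4: the noise.* Let $B=B_n$. Let $Q$ project onto $\operatorname{span}\{u,\phi,g\}$, and put $Q'=I-Q$ and $\Psi=\|Q'B\phi\|$. Let $\bar\phi$ be the average of $\phi$ on each cell $I_i$. Since $\Xi$ is conditionally centered, (11) and $W\le\frac12$ give

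$$
\mathbb E_z\Psi^2\ge\mathbb E_z\|\Xi\phi\|^2-\mathbb E_z\|Q\Xi\phi\|^2\ge\frac{\eta^2}2\big\langle1_{[0,1]},P\bar\phi^2\big\rangle-6\eta^4 .
$$

The inner product differs from $\langle1_{[0,1]},T\phi^2\rangle$ by at most $\|P-T\|_{HS}+C\eta^2$. Also

$$\langle1_{[0,1]},T\phi^2\rangle\ge\tfrac12\Big(\int f\Big)\Big(\int f\phi^2\Big)>0 .$$

By Lemma 4, $\|P-T\|_{HS}\le\sqrt\eta$ with probability at least $1-C\sqrt\eta$. On this event, $\mathbb E_z\Psi^2\ge c_1\eta^2$.

As a function of the edge variables, $\Psi$ is convex with Lipschitz constant $\sqrt2\|\phi\|/\rho_n\le\eta^2$. By (F3), its conditional variance is at most $\eta^4$. Apply Chebyshev's inequality to $\Psi$ given the positions, and Markov's inequality to $\|B-T\|$. With probability at least $1/2$,

$$\Psi\ge c_2\eta\qquad\text{and}\qquad\|B-T\|\le C\eta. \tag{17}$$

*Step 5: conclusion.* We have $Q'B=Q'(B-T)$, $Q'h_2(T)=0$ and $Bh_1(B)=\eta h_2(B)$. Applying $Q'B$ to (16) therefore gives

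$$
b\,Q'B\phi=Q'(B-T)\big[(h_1(T)-h_1(B))\mathbf 1-r\big]+\eta\,Q'(h_2(B)-h_2(T))\mathbf 1 .
$$

Hence

$$b\Psi\le\|B-T\|\,(e_1^n+C\eta^2)+\eta\,e_2^n .$$

On the event (17), this yields $e_1^n+e_2^n\ge c_3\Gamma$, because $\Gamma\ge3\eta$ and $\eta$ is small. So $\mathbb Ee_j^n\ge c_3\Gamma/4$ for some $j\in\{1,2\}$. For this $j$, (15) gives

$$\mathbb E\|(h_j(B_n)-h_j(B_N))\mathbf 1\|\ge\Big(\frac{c_3}4-C\sqrt{n/N}\Big)\Gamma\ge c_4R_w$$

once $n/N$ is small enough.

Finally, $\gamma\asymp1$, and the filter $h(\lambda)=h_j(\gamma\lambda)/\gamma$ satisfies AS3 with $A_h=1$ for small $\eta$. By (3), its expected transfer error is at least $c_4\gamma^{-3/2}R_w$. ∎
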